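# A BACKWARD SCAN FOR ONLINE REUSABLE RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main guarantee in *Online Reusable Resource Allocation with Adversarial Requests*, which bounds the revenue shortfall of a dual pricing algorithm by the regret of its price learner. One backward scan of the accepted demands produces the comparator, and one summation finishes the argument. This yields the theorem for unknown durations and both parts of the theorem for bounded durations, with no loss in any constant. The proof never needs the resource to be fully replenished. It therefore also shows that the original algorithm's alternating blocks can be dropped, which removes the random choice of blocks and halves the competitive ratio.

## 1 INTRODUCTION

A platform that rents out a reusable resource, such as a pool of GPUs, must answer each request before seeing the next. A natural policy is to learn a unit price and admit the jobs that can pay it. Anonymous (n.d.), called the *source paper* below, analyzes this policy when revenues, demands and durations are adversarial.

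Its central result is the guarantee for the dual online allocation algorithm. Theorem 1 treats unknown durations, and Theorem 2 treats durations bounded by $\lambda_{\max}$. Theorem 3 covers a duration-adapted variant. We reprove all three under the same numbers. The source paper's Theorems 4–6 concern other algorithms and are not treated here.

The difficulty lies in *violations*: rounds in which a job can pay the price but does not fit. The original proof of Theorem 2 handles them block by block. The algorithm idles in every other block, so each working block starts empty. In each working block, the proof compares with the optimal schedule, charges the maximum revenue for every violation, and computes the loss of a comparator that cancels these charges. It then reassembles the blockwise optima and regrets. The cancellation is carried out three times: once for Theorem 1 and once for each part of Theorem 2.

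**Our results and techniques.** For Theorems 1 and 2 we use only one fact about capacity: *at a violation, the demand accepted in the last $\lambda_{\max}$ rounds is nearly the whole budget*. Call such a window of rounds heavy. Scanning time from right to left, we select disjoint heavy windows that cover every violation. The comparator is a high price on these windows and zero elsewhere. With this comparator, all rounds satisfy the same inequality, whether or not they are violations, and we sum it over the run.

There is no optimal schedule to follow, no count of violations to cancel, and no blockwise regret or empty starting state. The whole argument is Lemma 1 and the two inequalities preceding it. Theorems 1 and 2 follow by substituting parameters. A further substitution shows that the algorithm has a better guarantee if it never idles (Corollary 1). For Theorem 3, we replace the auxiliary multipliers of the original proof by the price that minimizes each round's loss.

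## 2 RELATED WORK

The closest work is the source paper, from which the model, the algorithms and the statements of Theorems 1–3 are taken. We know of no other proof of its Theorems 2 and 3. Its analysis descends from Balseiro et al. (2023), who treat non-reusable resources. The threshold inequality (1) below, and the choice between a zero and a high comparator, come from that line of work. Yang et al. (2024) set the gradient to zero at violations and analyze the set of violations for replenishable budgets.

Comparing with a fraction of the *unconstrained* optimum is also an established device; see Castiglioni et al. (2022), Bernasconi et al. (2024) and Chiefari et al. (2026). Bernasconi et al. cut the horizon once, at the last round in which the budget runs short, with a high dual price before the cut and zero after it. Our scan can be viewed as a repeated, windowed form of that cut. As a procedure, it is a variant of the textbook greedy method for covering points by intervals of a given length. Our contribution is to use it in place of the alternating-block analysis.

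Sun et al. (2022) and Amidu et al. (2025) obtain ratios logarithmic in the spread of value densities and durations. Those results concern different algorithms and do not give the regret reductions studied here.

## 3 PROBLEM STATEMENT AND PRELIMINARY

**Problem setup.** There are $T$ rounds and $B>0$ units of resource. Request $t$ has revenue $f_t\in[0,f_{\max}]$, demand $x_t\in(0,x_{\max}]$ and integer duration $\lambda_t\ge1$. The request sequence is fixed but arbitrary. Write $a_t=1$ if request $t$ is accepted and $a_t=0$ otherwise. An accepted job holds $x_t$ units in rounds $t,\dots,t+\lambda_t-1$, and at most $B$ units may be held in any round. Let $\mathrm{ALG}=\sum_t a_tf_t$, and let $\mathrm{OPT}_b$ be the best feasible revenue in hindsight. We use only the bound
$$\mathrm{OPT}_b\le\sum_{t=1}^T f_t .$$

**The primal-dual framework.** Both algorithms take a rate $\rho>0$ and a learner OL-ALG that outputs prices $\nu_t\ge0$. Set $\kappa_t=1$ for **Algorithm 1** and $\kappa_t=\lambda_t$ for **Algorithm 2**. Round $t$ proceeds as follows.

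1. Choose $\widetilde a_t\in\{0,1\}$ maximizing $a\,(f_t-\kappa_t\nu_tx_t)$, with arbitrary tie-breaking.
2. If $\widetilde a_tx_t$ plus the amount still held by earlier jobs exceeds $B$, the round is a *violation*. Set $a_t=0$ and $w_t\equiv0$.
3. Otherwise set $a_t=\widetilde a_t$ and $w_t(\nu)=\kappa_t\nu(\rho-a_tx_t)$.
4. Pass the loss $w_t$ to OL-ALG, which returns the next price.

Running an algorithm *on a set $S\subseteq[T]$* means rejecting all other requests and setting $w_t\equiv0$ for them.

For a comparator $u=(u_1,\dots,u_T)$, the dynamic regret and path length (Zinkevich, 2003) are
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big(w_t(\nu_t)-w_t(u_t)\big),\qquad P_T(u)=\sum_{t=2}^T|u_t-u_{t-1}|.$$
The source paper's terms $R(T,\nu)$ and $R(T,P_T)$ are by definition upper bounds on $\mathrm{Reg}$, so its statements follow by substituting them below. Throughout, $z^+=\max\{z,0\}$ and
$$\alpha=\max\{1,\ x_{\max}/\rho\},\qquad c=f_{\max}/x_{\max}.$$
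Our comparators take values in $[0,c]$. This lies inside the source paper's price range $[0,f_{\max}/x_{\min}]$, where $x_{\min}$ is the minimum demand.

## 4 PRIMAL-DUAL BASED ALGORITHMS

We state the guarantees here and prove them in Appendix A. The proofs use no outside result.

### 4.1 DUAL ONLINE ALLOCATION ALGORITHM

**Theorem 1.** *Run Algorithm 1 with $\rho=B/T$, with no restriction on durations. There is a constant comparator $u$, equal to $0$ or $c$, such that*
$$\frac1\alpha\mathrm{OPT}_b-\mathrm{ALG}\le f_{\max}+\mathrm{Reg}(u).$$

### 4.2 ALTERNATING-BLOCK DUAL DYNAMIC ONLINE ALLOCATION

Now suppose that every duration is at most an integer $\lambda_{\max}$. Cut $[T]$ into $\beta=\lceil T/\lambda_{\max}\rceil$ consecutive blocks of length $\lambda_{\max}$, the last possibly shorter. The *alternating-block algorithm* draws $q\in\{0,1\}$ uniformly. It then runs Algorithm 1 on the union $S_q$ of the blocks whose index has parity $q$.

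**Theorem 2.** *Run the alternating-block algorithm with $\rho=B/\lambda_{\max}$. There are comparators $u^0,u^1$ with $P_T(u^q)\le\beta f_{\max}/x_{\max}$ such that*
$$\frac1{2\alpha}\mathrm{OPT}_b-\mathbb E[\mathrm{ALG}]\le\frac\beta2 f_{\max}+\mathbb E[\mathrm{Reg}(u^q)].$$
*If $x_{\max}\le B/2$ and the rate is instead $\rho=B/(2\lambda_{\max})$, the same holds without the term $\frac\beta2f_{\max}$.*

The source paper states the first bound with the larger term $\beta f_{\max}$. Our proof also gives the following guarantee.

**Corollary 1** (No alternation). *Let all durations be at most $\lambda_{\max}$, and run Algorithm 1 on every round with $\rho=B/\lambda_{\max}$. There is a comparator $u$ with $P_T(u)\le(2\beta-1)c$ such that*
$$\frac1\alpha\mathrm{OPT}_b-\mathrm{ALG}\le\beta f_{\max}+\mathrm{Reg}(u).$$
*If $x_{\max}<B$ and the rate is instead $\rho=(B-x_{\max})/\lambda_{\max}$, the same holds without the term $\beta f_{\max}$.*

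**Remark on the competitive ratio.** Corollary 1 improves the ratio from $2\alpha$ to $\alpha$ and holds on every run. The cost is a factor of at most two in the path length and in the additive term. For a learner with regret $O(\sqrt{T(1+P_T)})$, such as Ader (Zhang et al., 2018), the order of the error is unchanged.

### 4.3 DURATION-ADAPTED DUAL DYNAMIC ALLOCATION ALGORITHM

**Theorem 3.** *Let $\overline\lambda=\max_t\lambda_t\le\lambda_{\max}$ and $x_{\max}\le B/3$. Run Algorithm 2 with $\rho=B/(3\lambda_{\max})$. There is a comparator $u$ with $P_T(u)\le cT/\lambda_{\max}$ such that*
$$\frac1\alpha\mathrm{OPT}_b-\mathrm{ALG}\le\mathrm{Reg}(u).$$

Since $\overline\lambda\ge1$, the path length is within the source paper's bound $O(T\overline\lambda/\lambda_{\max})$, which hides the same factor $c$.

## 5 CONCLUSION

The guarantee for dual pricing of a reusable resource rests on the fact that every violation ends a heavy window. A backward scan finds disjoint heavy windows after the run is over, so the algorithm does not have to isolate them by idling. This gives one proof for unknown and bounded durations, and a better ratio for a simpler algorithm.

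## REFERENCES

Yusuf Amidu, Khaled Elbassioni, and Adriana F. Gabor. Online multiple resource allocation problems with departures via the primal-dual approach. arXiv:2510.04737, 2025.

Anonymous. Online reusable resource allocation with adversarial requests. Manuscript, n.d.

Santiago R. Balseiro, Haihao Lu, and Vahab Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 71(1):101–119, 2023.

Martino Bernasconi, Matteo Castiglioni, Andrea Celli, and Federico Fusco. Bandits with replenishable knapsacks: The best of both worlds. In *ICLR*, 2024. arXiv:2306.08470.

Matteo Castiglioni, Andrea Celli, and Christian Kroer. Online learning with knapsacks: The best of both worlds. In *ICML*, 2022. Extended version: arXiv:2202.13710.

Eleonora Fidelia Chiefari, Francesco Emanuele Stradi, and Alberto Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.

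Bo Sun, Lin Yang, Mohammad Hajiesmaili, Adam Wierman, John C. S. Lui, Don Towsley, and Danny H. K. Tsang. The online knapsack problem with departures. arXiv:2209.11934, 2022.

Jianyi Yang, Pengfei Li, Mohammad J. Islam, and Shaolei Ren. Online allocation with replenishable budgets: Worst case and beyond. *Proc. ACM Meas. Anal. Comput. Syst.*, 8(1), Article 4, 2024.

Lijun Zhang, Shiyin Lu, and Zhi-Hua Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A PROOFS FOR RESULTS IN SECTION 4

**The deficit of one round.** Let $d_t=(\frac1\alpha-a_t)f_t$, and recall that $\frac1\alpha\in(0,1]$ and $x_{\max}/\alpha\le\rho$. If $t$ is not a violation, then $a_t$ maximizes the linear function $a\mapsto a(f_t-\kappa_t\nu_tx_t)$ on $[0,1]$. Comparing with $a=\frac1\alpha$ gives
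$$d_t\le\big(\tfrac1\alpha-a_t\big)\kappa_t\nu_tx_t\le w_t(\nu_t).\tag{1}$$
If $t$ is a violation, then
$$d_t=f_t/\alpha\le c\,x_{\max}/\alpha\le c\rho.\tag{2}$$

**Lemma 1.** *Let all durations be at most an integer $L$. Run Algorithm 1 on a nonempty set $S$, and put $N=\lceil|S|/L\rceil$. There is $u\in\{0,c\}^T$ with $P_T(u)\le(2N-1)c$, constant if $N=1$, such that*
$$\sum_{t\in S}d_t\le Nc\,(L\rho+x_{\max}-B)^++\mathrm{Reg}(u).$$

*Proof.* Renumber the rounds of $S$ as $1,\dots,n$. It suffices to define $u$ on these rounds, since holding it constant through skipped rounds adds neither regret nor path length. Call the window $W_m=\{t\ge1:m-L<t\le m\}$ *heavy* if
$$\sum_{t\in W_m}a_tx_t>B-x_{\max}.$$
Every job running in round $m$ arrived in $W_m$. So if $m$ is a violation, $W_m$ is heavy.

**The scan.** Start at $m=n$ and repeat while $m\ge1$:

- If $W_m$ is heavy, select it, set $u=c$ on it, and move to $m-L$.
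- Otherwise set $u_m=0$ and move to $m-1$.

The selected windows are disjoint, and those beginning after round $1$ have length $L$. Hence at most $\lfloor(n-1)/L\rfloor=N-1$ of them begin after round $1$, and there are at most $N$ in all. Thus $u$ rises at most $N-1$ times and falls at most $N$ times, giving $P_T(u)\le(2N-1)c$. If $N=1$, either $W_n=[n]$ is selected or no window is heavy, so $u$ is constant.

**The sum.** Every round satisfies
$$d_t\le w_t(\nu_t)-w_t(u_t)+u_t(\rho-a_tx_t).\tag{3}$$
Indeed, if $t$ is not a violation, the last two terms cancel and (3) is (1). If $t$ is a violation, then $u_t=c$, $a_t=0$ and $w_t\equiv0$, so (3) is (2).

Sum (3) over $t$. The first two terms on the right give $\mathrm{Reg}(u)$. The last term vanishes outside the selected windows. On each of these, heaviness bounds its sum by $c(L\rho+x_{\max}-B)$. $\square$

### A.1 PROOF OF THEOREM 1

Capping all durations at $T$ changes neither feasibility nor the run of Algorithm 1. Apply Lemma 1 with $S=[T]$ and $L=T$. Then $N=1$ and $L\rho=B$, so $u$ is constant and the additive term is $cx_{\max}=f_{\max}$. Finally, $\frac1\alpha\mathrm{OPT}_b-\mathrm{ALG}\le\sum_td_t$. $\square$

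### A.2 PROOF OF THEOREM 2 AND COROLLARY 1

Apply Lemma 1 with $L=\lambda_{\max}$ and $S=S_q$, taking $u^q=0$ if $S_q$ is empty. Here $N$ is the number of blocks of parity $q$, so $2N-1\le\beta$ and $\mathbb E[N]=\beta/2$. In particular, $P_T(u^q)\le\beta c$. Each round belongs to $S_q$ with probability $\frac12$, so
$$\frac1{2\alpha}\mathrm{OPT}_b-\mathbb E[\mathrm{ALG}]\le\mathbb E\sum_{t\in S_q}d_t\le\frac\beta2\,c\,(L\rho+x_{\max}-B)^++\mathbb E[\mathrm{Reg}(u^q)].$$
The factor $c(L\rho+x_{\max}-B)^+$ equals $f_{\max}$ when $L\rho=B$. It vanishes when $L\rho\le B-x_{\max}$, which includes the case $L\rho=B/2\ge x_{\max}$. This proves both parts of Theorem 2.

Applying Lemma 1 with $S=[T]$, so that $N=\beta$, proves both parts of Corollary 1. $\square$

### A.3 PROOF OF THEOREM 3

Put $L=\lambda_{\max}$ and $e_t=(a_tx_t-\rho)^+$. Set $u_t=c/L$ if $e_t>0$, and $u_t=0$ otherwise. Then $P_T(u)\le cT/L$, and $w_t(u_t)=-\frac cL\lambda_te_t$ in every round. Let $\mathcal V$ be the set of violations. By (1) and (2),
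$$\frac1\alpha\mathrm{OPT}_b-\mathrm{ALG}\le\sum_td_t\le\mathrm{Reg}(u)-\frac cL\sum_t\lambda_te_t+c\rho|\mathcal V|.$$

We finish by double counting, as the source paper does. At a violation, at most $L$ earlier jobs are running, and they hold more than $B-x_{\max}\ge2L\rho$ units. Their values $e_t$ therefore sum to at least $L\rho$. Job $t$ runs during at most $\lambda_t$ violations, so $\sum_t\lambda_te_t\ge L\rho|\mathcal V|$. The right-hand side above is thus at most $\mathrm{Reg}(u)$. $\square$
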